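\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\f}[1]{\boldsymbol{#1}}

\begin{document}

\title{Identification from linearly many nodes in dynamic stochastic block models with distinct edge distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic stochastic block models with $Q$ groups in which the node states may depend on each other across nodes and time, and the edge distributions may vary from edge to edge. Suppose that different pairs of groups have different edge distributions, and that at each time point every configuration of node states has positive probability. We show that $O(Q)$ nodes then identify the edge distributions and the joint law of all node states, up to relabeling the states of each node at each time point. This holds for binary, finitely weighted and general edge states, without genericity or rank conditions, and the order $Q$ is optimal. The constant in the linear bound is large. We also show that $8Q\log_2Q+50Q$ nodes suffice under a weaker condition on the edge distributions, which is necessary when these do not vary from edge to edge. The proofs use methods from additive combinatorics.
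\end{abstract}

{\sl Key words: covariates, dynamic network, identifiability, Pl\"unnecke inequality, stochastic block model}

\section{Introduction}

Stochastic block models (SBMs) explain the edges of a network by assigning each of its $n$ nodes to one of $Q$ latent groups. In the dynamic SBM of \citet{MM} the network is observed repeatedly, and the nodes move between groups according to independent Markov chains. Interpreting a fitted model presupposes that the distribution of the edges determines the parameters.

\citet{BH} prove point identification in two situations. The first requires the $\binom{Q+1}{2}$ edge distributions to be linearly independent, which is impossible if there are few edge states. The second requires the matrix $\cC_{m,Q,\kappa}$, whose rows are the $Q^m$ conditional distributions of a network with $m$ nodes and $\kappa$ edge states, to have full row rank. It also requires $n\ge m^2$ nodes and an invertible transition matrix. They aim to deduce the rank condition from distinctness of the parameters, and to this end compute symbolic ranks in small cases, for binary edges up to $Q=3$. This leaves open whether distinctness gives full row rank in general, and how many nodes are needed. For hidden Markov models, the corresponding step from linearly independent to distinct distributions was taken by \citet{AHL}.

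More is known for the static binary SBM with independent node states. \citet{AMR11} obtain generic full row rank for $m$ of order $Q^2$, and hence generic identification for $n$ of order $Q^4$. \citet{CDP} show that $2Q$ nodes suffice if the groups have distinct expected degrees. Without such a condition, the best bound that we know of is $4Q^2-Q$, due to \citet{GKP}, who need only that the rows of the connectivity matrix differ. The last two results rest on subgraph densities, and thus on the independence of the node states.

In this paper we show that distinct edge distributions always give full row rank with $m=O(Q)$ nodes (Theorem \ref{th:rank}). In the same theorem we prove an explicit bound of order $Q\log Q$ under a weaker condition. As a consequence, the independence and the Markov property of the node states are not needed for identification. If every configuration of node states has positive probability at each time point, their whole joint law is identified up to relabeling, even when the edge distributions depend on covariates (Theorem \ref{th:ident}). For the original dynamic SBM with distinct edge distributions this gives point identification from $O(Q)$ nodes and two time points, under the usual constraints which align labels over time (Corollary \ref{cor:markov}). Theorem \ref{th:lower} shows that the order $Q$ cannot be improved. It also shows that, if all edges share the same distributions, the weaker condition is necessary for Theorems \ref{th:rank} and \ref{th:ident}.

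The passage from full row rank to identification uses Kruskal's theorem, following \citet{AMR09}. \citet{LG} take the same route for dependent binary latent variables. Their rank argument is triangular and starts from an observation with a single latent parent, which a network does not have. We proceed differently, and study how the dimension of a space of test functions grows as edges are added. For this we adapt the proof of Pl\"unnecke's inequality by \citet{Pet}; see \citet{Lec} and \citet{BL} for earlier linear versions of sumset inequalities. The proof of the $Q\log Q$ bound follows the scheme that \citet{HQ} use for sums of subsets of a finite abelian group. Most of our work goes into removing the logarithm.

Section \ref{sec:model} describes the model and Section \ref{sec:ident} contains the results. Section \ref{sec:conclude} concludes, and the proofs are given in Section \ref{sec:proofs}. Throughout, $Q\ge2$ and $[Q]=\{1,\dots,Q\}$. For a set $N$ of nodes, $E(N)$ is the set of all edges with both ends in $N$.

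\section{The dynamic stochastic block model with dependent node states}\label{sec:model}

Consider the complete graph on the nodes $1,\dots,n$ at time points $t=1,\dots,T$. The latent node states $Z_i^t\in[Q]$ have an arbitrary joint law $\lambda$ on $[Q]^{n\times T}$, and we write $\f Z^t=(Z_1^t,\dots,Z_n^t)$. The observed edge variables $X_{ij}^t=X_{ji}^t$ take values in a measurable space $\cX$. Given all node states they are independent, and $X_{ij}^t$ has the distribution $\mu_{ij}^t(Z_i^t,Z_j^t)$. Here the $\mu_{ij}^t(q,l)=\mu_{ji}^t(l,q)$ are arbitrary probability measures on $\cX$. We denote this model, with parameter $(\lambda,\mu)$, by $\cG(n,Q,T,\cX)$.

A parameter is {\sl edge-homogeneous} if $\mu_{ij}^t(q,l)=\mu_{ql}^t$ does not depend on $i$ and $j$. The dynamic SBM $\cM(n,Q,T,\cX)$ consists of the edge-homogeneous parameters for which the processes $(Z_i^t)_t$ are independent Markov chains, with a common ergodic transition matrix $\f\rho$ and stationary initial distribution $\f\pi$.

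We use two conditions at a fixed time point, which we drop from the notation. The edge distributions are {\sl distinct} if for every edge $\{i,j\}$,
\[
\mu_{ij}(q,l)=\mu_{ij}(q',l')\quad\Longrightarrow\quad\{q,l\}=\{q',l'\}.
\]
They are {\sl separated} if there is a symmetric array $(c_{ql})_{q,l\in[Q]}$, with no repeated entry within a row or within the diagonal, such that for every edge $\{i,j\}$,
\[
\mu_{ij}(q,l)=\mu_{ij}(q',l')\quad\Longrightarrow\quad c_{ql}=c_{q'l'}.
\]
Distinct edge distributions are separated, with $c_{ql}=\{q,l\}$. For an edge-homogeneous parameter, separation means precisely that
\begin{equation}\label{eq:sep}
\mu_{ql}\ne\mu_{q'l}\quad\text{and}\quad\mu_{qq}\ne\mu_{q'q'}\qquad\text{for all }l\text{ and all }q\ne q'.
\end{equation}
For a set $F$ of edges and a configuration $z$ of node states we let
\[
\mu_F(z)=\bigotimes_{\{i,j\}\in F}\mu_{ij}(z_i,z_j).
\]
In the edge-homogeneous model with $\kappa$ edge states, the $\mu_{E([m])}(z)$, $z\in[Q]^m$, are the rows of $\cC_{m,Q,\kappa}$.

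\section{Identification}\label{sec:ident}

In $\cG(n,Q,T,\cX)$ the states of each node may be renamed at each time point. Indeed, for any permutations $\sigma_i^t$ of $[Q]$, the parameter defined by
\begin{equation}\label{eq:relabel}
\tilde\lambda\big((\sigma_i^t(z_i^t))_{i,t}\big)=\lambda(z),\qquad
\tilde\mu_{ij}^t\big(\sigma_i^t(q),\sigma_j^t(l)\big)=\mu_{ij}^t(q,l)
\end{equation}
gives the same distribution of the edge variables as $(\lambda,\mu)$. If $\sigma_i^t$ depends neither on $i$ nor on $t$, we speak of {\sl global label swapping}.

\subsection{Linear independence of the conditional distributions}

Our main result concerns a single time point.

\begin{theorem}\label{th:rank}
The $Q^m$ distributions $\mu_{E([m])}(z)$, $z\in[Q]^m$, are linearly independent in each of the following cases:
\begin{itemize}
\item[a.] the edge distributions are distinct and $m\ge10^6\,Q$;
\item[b.] the edge distributions are separated and $m\ge12Q+8Q\lceil\log_4(2Q)\rceil$.
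\end{itemize}
\end{theorem}

The idea of the proof is as follows. Once the states of $Q-1$ nodes are known, the edges to these nodes allow us to interpolate any function of the remaining states. The difficulty is that no state is known at the outset. If the edges could be observed repeatedly, interpolation would again be easy. A Pl\"unnecke-type inequality stands in for the repetitions: either a new edge enlarges our space of test functions substantially, or repeated use of that edge would not enlarge a suitable subspace by much either. In this way $O(Q)$ nodes reduce the logarithm of the ratio of full to attained dimension by a constant factor, which gives part b. For part a.\ we maintain two spaces. If both are almost closed under multiplication by functions of one node state, they can be made exactly closed without enlarging their product. This allows us to fix the states of $Q-1$ nodes one after another, at a total cost of $O(Q^2)$ edges.

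\begin{remark}[{\sl Symbolic rank and point identification}]
A symbolic rank computation gives the rank at generic parameter values. Table 1 of \citet{BH} should be read in this sense, since it does not hold for all distinct parameters. If the probability vectors lie on a line, the rank of $\cC_{m,Q,\kappa}$ is at most $2^{\binom m2}$ for every $\kappa$. This is the case in their Scenario 2, where $\cC_{3,3,3}$ has $27$ rows and rank at most $8$. Theorem \ref{th:rank} has no such exceptional set. \hfill$\diamond$
\end{remark}

\subsection{Edge distributions and the law of the node states}

\begin{theorem}\label{th:ident}
Let $(\lambda,\mu)$ be a parameter in $\cG(n,Q,T,\cX)$ such that for every $t$,
\begin{itemize}
\item[a.] the edge distributions are separated,
\item[b.] $\mathbb P(\f Z^t=z)>0$ for all $z\in[Q]^n$.
\end{itemize}
Suppose that $n\ge8Q\log_2Q+50Q$, or that the edge distributions are distinct for every $t$ and $n\ge3\cdot10^6\,Q$. Then every parameter $(\tilde\lambda,\tilde\mu)$ in $\cG(n,Q,T,\cX)$ with the same distribution of the edge variables is of the form \eqref{eq:relabel}.

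If both parameters are edge-homogeneous, then $\sigma_i^t$ does not depend on $i$. If in addition $\mu_{qq}^t$ and $\tilde\mu_{qq}^t$ do not depend on $t$, then the parameters agree up to global label swapping.
\end{theorem}

\begin{remark}[{\sl The competing parameter}]
Assumptions a.\ and b.\ are imposed on $(\lambda,\mu)$ alone. In particular, no model with fewer than $Q$ states gives the same distribution. Moreover, under the assumptions of the theorem, the distribution of the edges determines whether the nodes move independently and whether they are Markovian. \hfill$\diamond$
\end{remark}

\begin{remark}[{\sl Small numbers of groups}]\label{rem:small}
The proof needs only $n\ge2m+2Q$, where $m\ge2Q-2$ is such that the conclusion of Theorem \ref{th:rank} holds on any $m$ nodes at each time point. For $(Q,m)=(2,4)$ and $(3,5)$, this lowers the numbers $m^2=16$ and $25$ of \citet{BH} to $12$ and $16$, whenever their rank condition holds. \hfill$\diamond$
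\end{remark}

\begin{remark}[{\sl Covariates}]
Suppose that the network follows $\cG(n,Q,T,\cX)$ conditionally on covariates, which may affect both $\lambda$ and $\mu$. Theorem \ref{th:ident} applies at each value of the covariates at which its assumptions hold. Thus the support condition discussed by \citet{BH}, that all nodes can have equal covariates, is not needed.

For example, take $T=1$ and binary edges with log-odds $\vartheta_{ql}+g_{ij}$. Here $g_{ij}$ is an unknown function of the covariates, and $\vartheta$ is symmetric with $\sum_{q,l}\vartheta_{ql}=0$. The edge distributions are distinct or separated if the $\vartheta_{ql}$ are. For a competing parameter of the same form, \eqref{eq:relabel} gives $\tilde\vartheta_{\sigma_i(q)\sigma_j(l)}+\tilde g_{ij}=\vartheta_{ql}+g_{ij}$. Summing over $q$ and $l$ shows that $\tilde g_{ij}=g_{ij}$, and then all $\sigma_i$ agree as in the edge-homogeneous case. \hfill$\diamond$
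\end{remark}

For the original model we obtain the following result, in which $\f\rho$ may be singular.

\begin{cor}\label{cor:markov}
Consider $\cM(n,Q,T,\cX)$ with $T\ge2$. Suppose that for each $t$ the true distributions $\mu_{ql}^t$, $q\le l$, are pairwise different, and that
\[
n\ge Q\cdot\min\{8\log_2Q+50,\ 3\cdot10^6\}.
\]
If the entries of $\f\pi$ are pairwise different, then $\f\rho$ and the $\mu_{ql}^t$ are identified up to global label swapping. Without a condition on $\f\pi$, the same holds within the submodel in which the $\mu_{qq}^t$ do not depend on $t$.
\end{cor}

\subsection{Necessary conditions}

\begin{theorem}\label{th:lower}
\begin{itemize}
\item[a.] Let $T=1$ and let $\mu$ be edge-homogeneous. Suppose that \eqref{eq:sep} fails, or that the edges are binary and $n<Q$. Then the $\mu_{E([n])}(z)$ are linearly dependent. For every strictly positive $\lambda$, infinitely many other laws of the node states give the same distribution of the edges.
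\item[b.] Let $n\le2Q-1$. For every $T$ there are two parameters in $\cM(n,Q,T,\{0,1\})$ with distinct edge distributions which give the same distribution of the edges and are not related by \eqref{eq:relabel}.
\end{itemize}
\end{theorem}

Thus $\cC_{m,Q,\kappa}$ has full row rank for large $m$ if and only if \eqref{eq:sep} holds. Further, the number of nodes needed to identify all models with distinct edge distributions and strictly positive laws of the $\f Z^t$ is of exact order $Q$, whether or not the node states are independent. Part b.\ is the classical moment argument for binomial mixtures, applied to a connectivity matrix of rank one.

\section{Concluding remarks}\label{sec:conclude}

For distinct edge distributions, the assumptions of the dynamic SBM on the latent process reduce the number of parameters. Apart from positivity, they are not needed for identification, and they do not lower the order of the number of nodes in the worst case. We have not optimized the constants, and the gap to the lower bound $2Q$ is large. We do not know whether $O(Q)$ nodes suffice for all separated edge distributions.

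The affiliation model violates \eqref{eq:sep} and is not covered. By Theorem \ref{th:lower}, an unrestricted law of the node states cannot be identified there. Our model also excludes feedback from past edges to later node states. Finally, the results concern the distribution of the data. Estimating $\lambda$ requires replicated networks or further structure.

\section{Proofs}\label{sec:proofs}

\subsection{Test functions}\label{sec:test}

In Sections \ref{sec:test}--\ref{sec:linear} there are $m$ nodes and one time point, and the edge distributions are separated. For each edge $e=\{i,j\}$ choose a bounded measurable function $\varphi_e$ on $\cX$ whose integrals tell apart the different measures among the $\mu_{ij}(q,l)$. This is possible since a real vector space is not a finite union of proper subspaces. Put
\[
f_{ij}(q,l)=\int\varphi_e\,d\mu_{ij}(q,l),\qquad f_e(z)=f_{ij}(z_i,z_j).
\]
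By separation, $l\mapsto f_{ij}(q,l)$ is injective. We also have the following {\sl triangle property}: if $z_j=z_{j'}$ and $f_e(w)=f_e(z)$ for the three edges on $\{i,j,j'\}$, then $w=z$ on $\{i,j,j'\}$. Indeed, $c_{w_iw_j}=c_{z_iz_j}=c_{w_iw_{j'}}$ gives $w_j=w_{j'}$. Then $c_{w_jw_j}=c_{z_jz_j}$ gives $w_j=z_j$, and finally $w_i=z_i$.

For a nonempty set $S\subseteq[Q]^m$ we equip $\R^S$ with the pointwise product. For subspaces $U$ and $W$, let $UW$ be the span of the products $uw$. Let $U|_P$ be the space of restrictions to $P\subseteq S$, and let $\supp U$ be the set of points at which some $u\in U$ is nonzero. Put
\[
V_e=\operatorname{span}(1,f_e),\qquad V_F=\prod_{e\in F}V_e,
\]
so that $V_FV_{F'}=V_{F\cup F'}$ for disjoint $F$ and $F'$. Let $\cA_I$ be the algebra of functions of $(z_i)_{i\in I}$, and $\cA_i=\cA_{\{i\}}$. We use these symbols for every $S$. If $\sum_z\xi(z)\mu_F(z)=0$, then integrating products of the $\varphi_e$ shows that $\xi$ is orthogonal to $V_F$. So for Theorem \ref{th:rank} it suffices to show that no $\xi\ne0$ is orthogonal to $V_{E([m])}$.

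To keep edge sets disjoint, we use pairwise disjoint sets of at least $2Q-2$ nodes, called {\sl blocks}. To each block $N$ we assign {\sl spokes}, namely $Q-1$ edges from every node outside $N$ into $N$. Different blocks can be given disjoint sets of spokes. To see this, divide each block into a first and a second part, each with at least $Q-1$ nodes. Between two blocks, let one block use the edges that join like parts, and the other block the remaining edges. For a node in no block the spokes may be chosen freely. Let $\bar E(N)$ consist of $E(N)$ and the spokes of $N$. These sets are disjoint for different blocks.

\begin{lemma}\label{lem:interp}
\begin{itemize}
\item[a.] Suppose that the nodes can be ordered, starting with those in $I$, so that each $j\notin I$ is joined by $F$ to at least $Q-1$ earlier nodes. Then $\cA_IV_F=\R^S$.
\item[b.] For every block $N$ and every $S$ we have $\dim V_{\bar E(N)}\ge e^{-Q}|S|$.
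\end{itemize}
\end{lemma}

\begin{proof}
a. Fix $z\in S$. For each $j\notin I$, assign to the states $l\ne z_j$ different edges $\{i,j\}\in F$ to earlier nodes. Multiply all the corresponding factors $f_{\{i,j\}}-f_{ij}(z_i,l)$ and the indicator of $\{w:w=z\text{ on }I\}$. The product lies in $\cA_IV_F$ and is nonzero at $z$. It vanishes at every $w\ne z$, as one sees at the first node where $w$ and $z$ differ.

b. Order the nodes starting with $N$. Allow the $s$-th node only a set of $\min(s,Q)$ states. The argument in a., with $I=\emptyset$, shows that $V_{\bar E(N)}$ restricts to all functions on the allowed points of $S$. If the sets are chosen independently and uniformly, each point is allowed with probability $Q!/Q^Q\ge e^{-Q}$.
\end{proof}

Call an edge set $F$ {\sl large} if for every nonempty $S$, the space $V_F\subseteq\R^S$ has a subspace $Y$ with $\dim Y>|\supp Y|/2$.

\begin{lemma}\label{lem:large}
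If there are two disjoint large edge sets, then no $\xi\ne0$ is orthogonal to $V_{E([m])}$.
\end{lemma}

\begin{proof}
For large $F$ and $Y$ as above we have $\dim V_F\ge\dim Y+\dim V_F|_{S\setminus\supp Y}$. By induction on $|S|$, it follows that $\dim V_F>|S|/2$ for every nonempty $S$. Let $F$ and $F'$ be disjoint and large. If $\xi\ne0$ is orthogonal to $V_FV_{F'}$, take $S=\{z:\xi(z)\ne0\}$. Then $V_F$ and $\xi V_{F'}$ are orthogonal subspaces of $\R^S$, each of dimension greater than $|S|/2$, which is impossible.
\end{proof}

\subsection{Three lemmas on products of subspaces}

A {\sl unit} is a function without zeros. Every subspace $B$ that contains $1$ is spanned by units. For such $B$ put
\[
\partial_BU=\dim UB-\dim U\ge0,
\]
and write $\partial_e=\partial_{V_e}$. A {\sl boundary functional} $b$ is a finite linear combination of the $\partial_B$ with nonnegative coefficients. We apply it to subspaces of $\R^P$, $P\subseteq S$, by restricting the spaces $B$.

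Clearly $b(cU)=b(U)$ for every unit $c$. From $(U+W)B=UB+WB$ and $(U\cap W)B\subseteq UB\cap WB$ we get
\begin{equation}\label{eq:submod}
b(U+W)+b(U\cap W)\le b(U)+b(W).
\end{equation}
If $W$ is the kernel of the restriction $U\to U|_P$, then $WB$ lies in the kernel of $UB\to(UB)|_P$. Hence
\begin{equation}\label{eq:restrict}
b(W)+b(U|_P)\le b(U).
\end{equation}
Finally, if $UV_e=U\oplus W$, then $UV_e^h\subseteq U+W+f_eW+\dots+f_e^{h-1}W$ by induction on $h$. Thus
\begin{equation}\label{eq:power}
\partial_{V_e^h}U\le h\,\partial_eU.
\end{equation}

For $\beta\ge0$ we call $U$ {\sl $(b,\beta)$-regular on $S$} if
\[
b\big((UC)|_P\big)+\beta|P|\le\dim(UC)|_P\qquad\text{for all }P\subseteq S\text{ and all subspaces }C\ni1.
\]
This property passes to restrictions and to the products $UC$. It implies $\beta\le1$, and for $\beta>0$ it implies $\supp U=S$. The first lemma is a variant of the argument of \citet{Pet}.

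\begin{lemma}\label{lem:prune}
Every subspace $U\subseteq\R^S$ has a subspace $U'$ of codimension at most $b(U)+\beta|S|$ which is $(b,\beta)$-regular on $\supp U'$. If $U\ne0$ and $b(U)+\beta|S|\le\dim U$, we can take $U'\ne0$.
\end{lemma}

\begin{proof}
Put $g(W)=\dim W-b(W)-\beta|\supp W|$. Among the maximizers of $g$ over the subspaces of $U$, let $U'$ have largest dimension. The bound on the codimension follows from $\dim U'\ge g(U')\ge g(U)$. If $U\ne0$ and $g(U)\ge0=g(0)$, then $U'\ne0$.

The function $g$ is invariant under units, and by \eqref{eq:submod} it is supermodular. So for every subspace $W$ and every unit $c$,
\[
g(W+cU')\ge g(W)+g(cU')-g(W\cap cU')\ge g(W).
\]
Applying this successively to units which span $C$, we get $g(U'C)\ge g(W)$ for all $W\subseteq U'C$. Let $P\subseteq\supp U'$, and let $W$ be the kernel of $U'C\to(U'C)|_P$. By \eqref{eq:restrict},
\[
0\le g(U'C)-g(W)\le\dim(U'C)|_P-b\big((U'C)|_P\big)-\beta|P|.\qedhere
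\]
\end{proof}

The next two lemmas are needed only for the linear bound. A subspace $M$ is an {\sl $\cA_j$-module} if $M\cA_j=M$. Lemma \ref{lem:absorb} is a linear version of two familiar facts: the co-area formula, and the fact that two subsets which each fill more than half of a finite abelian group add up to the whole group.

\begin{lemma}\label{lem:absorb}
Given subspaces $W_1$ and $W_2$, a node $j$ and a boundary functional $b$, there are $\cA_j$-modules $M_1$ and $M_2$ with $M_1M_2\subseteq W_1W_2$ such that for $a=1,2$,
\[
\dim W_a-\dim(W_a\cap M_a)\le3\,\partial_{\cA_j}W_a,\qquad b(M_a)\le4\,b(W_a).
\]
\end{lemma}

\begin{proof}
For a subspace $W$ and $\theta\in[0,1]$, maximize $h_W(M)=\dim(W\cap M)-\theta\dim M$ over all $\cA_j$-modules $M$. If $W\subseteq W'$, the dimension formula for $W\cap M$ and $W'\cap M'$ gives
\[
h_{W'}(M+M')+h_W(M\cap M')\ge h_W(M)+h_{W'}(M').
\]
So if $M$ maximizes $h_W$ and $M'$ maximizes $h_{W'}$, then $M+M'$ maximizes $h_{W'}$. Hence there is a largest maximizer $M_\theta(W)$, and it increases with $W$. Since $M_\theta(cW)=cM_\theta(W)$ for units $c$, we obtain $M_\theta(W)B\subseteq M_\theta(WB)$ whenever $1\in B$.

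The maximal value of $h_W$ is a continuous, piecewise linear function of $\theta$, equal to $\dim W$ at $0$ and to $0$ at $1$. In the interior of each linear piece, $M_\theta(W)$ is constant and the slope is $-\dim M_\theta(W)$. Therefore $\int_0^1\dim M_\theta(W)\,d\theta=\dim W$. Using this for $W$ and for the spaces $WB$ yields
\[
\int_0^1b\big(M_\theta(W)\big)\,d\theta\le b(W).
\]
So we can choose $\theta_a\in(1/2,3/4)$ such that $M_a=M_{\theta_a}(W_a)$ satisfies $b(M_a)\le4b(W_a)$. Comparison with the module $W_a\cA_j$ gives
\[
(1-\theta_a)\dim(W_a\cap M_a)\ge h_{W_a}(M_a)\ge(1-\theta_a)\dim W_a-\theta_a\,\partial_{\cA_j}W_a,
\]
which proves the first inequality.

Now let $\chi$ be a linear form which vanishes on $W_1W_2$. Let $r$ be the rank of the bilinear form $\chi(u_1u_2)$ on $M_1\times M_2$. Its kernels $K_a\subseteq M_a$ are $\cA_j$-modules of codimension $r$. Since $h_{W_a}(M_a)\ge h_{W_a}(K_a)$, the image of $W_a\cap M_a$ in $M_a/K_a$ has dimension at least $\theta_ar$. The two images are orthogonal under a nondegenerate pairing, so $(\theta_1+\theta_2)r\le r$ and $r=0$. Thus $\chi$ vanishes on $M_1M_2$.
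\end{proof}

Passing to subspaces could make the supports of two spaces disjoint. The last lemma prevents this. Its proof uses nested minimizers of submodular functions, as in the theory of principal partitions \citep{Fuj}.

\begin{lemma}\label{lem:balance}
Let $U_1,U_2\subseteq\R^S$ both have support $S$. There are sets $P_1,P_2\subseteq S$ with $P=P_1\cap P_2\ne\emptyset$, and subspaces $W_1,W_2\subseteq\R^P$, such that with $d_a=\dim U_a|_{P_a}$,
\begin{itemize}
\item[a.] $W_1W_2$, extended by zero, is contained in $U_1U_2$;
\item[b.] $b(W_a)\le b(U_a|_{P_a})$ for every boundary functional $b$;
\item[c.] if $Y_a\subseteq W_a$ has codimension at most $d_a/20$ for $a=1,2$, then $\supp Y_1\cap\supp Y_2\ne\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
The set functions $r_a(R)=\dim U_a|_R$ are increasing and submodular. The function
\[
x\mapsto\min_{R\subseteq S}\big\{x\,r_1(R)+r_2(S\setminus R)/x\big\},\qquad x>0,
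\]
is positive and continuous, and tends to $0$ as $x\to0$ and as $x\to\infty$. Let it attain its maximum $\omega$ at $x$. Let $R'$ and $R''$ be minimizing sets at $x/4$ and at $4x$. They minimize $\psi_s(R)=s\,r_1(R)+r_2(S\setminus R)$ for $s'=x^2/16$ and $s''=16x^2$, respectively. Submodularity of $\psi_{s'}$ and monotonicity of $r_1$ give
\[
\psi_{s'}(R'\cup R'')+\psi_{s''}(R'\cap R'')\le\psi_{s'}(R')+\psi_{s''}(R''),
\]
so we may assume that $R''\subseteq R'$. Put $P_1=R'$ and $P_2=S\setminus R''$. Then $P_1\cup P_2=S$. Since the minima at $x/4$ and $4x$ are at most $\omega$,
\[
xd_1\le4\omega,\qquad x\,r_1(S\setminus P_2)\le\omega/4,\qquad d_2/x\le4\omega,\qquad r_2(S\setminus P_1)/x\le\omega/4.
\]
Let $W_a$ consist of the functions in $U_a|_{P_a}$ which vanish outside $P$. Elements of $W_1$ come from functions in $U_1$ that vanish outside $P_2$, and elements of $W_2$ from functions in $U_2$ that vanish outside $P_1$. This gives a., while b.\ follows from \eqref{eq:restrict}.

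For c., put $R_a=P_a\setminus\supp Y_a$. The space $Y_1$ vanishes on $R_1$ and has codimension at most $r_1(S\setminus P_2)+d_1/20$ in $U_1|_{P_1}$. Hence $x\,r_1(R_1)\le\omega/4+\omega/5$. Likewise $r_2(R_2)/x\le\omega/4+\omega/5$. If the supports were disjoint, we would have $S\setminus R_1\subseteq R_2$ and thus $\omega\le0.9\,\omega$. This proves c., and the same contradiction shows that $P\ne\emptyset$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rank} b}

Let $J$ be a set of $3Q$ nodes, let $i\notin J$, and put $B_i=\prod_{j\in J}V_{\{i,j\}}$. We first show that
\begin{equation}\label{eq:star}
\cA_{J\cup\{i\}}\subseteq B_i^{2Q}\,V_{E(J)}.
\end{equation}
Fix $z$. By the pigeonhole principle there are disjoint pairs in $J$, one for each $q\ne z_i$, on each of which $z$ is constant. Let $\{j,j'\}$ be the pair for $q$. For $e=\{i,j\}$ and $e=\{i,j'\}$, take a factor $f_e-v$ for each of the at most $Q$ values $v\ne f_e(z)$ that $f_e$ attains when node $i$ is in state $q$. If $w_i=q$ and none of these factors vanishes at $w$, then $f_e(w)=f_e(z)$ on both edges. This determines $w_j$ and $w_{j'}$, and by the triangle property $f_{\{j,j'\}}(w)\ne f_{\{j,j'\}}(z)$. So one further factor from $V_{\{j,j'\}}$ vanishes at all such $w$ and not at $z$. Finally, take the factors $f_{\{i,j\}}-f_{ij}(z_i,l)$ for all $j\in J$ and $l\ne z_j$. The product of all factors lies in $B_i^{2Q}V_{E(J)}$ and is a nonzero multiple of the indicator of $\{w:w=z\text{ on }J\cup\{i\}\}$. This proves \eqref{eq:star}.

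Set aside $8Q$ {\sl centres}, which belong to no block. Consider a block $N$ with $4Q$ nodes and a subset $J$ with $3Q$ nodes, and let the spokes from the centres end in $N\setminus J$. With $C=V_{\bar E(N)}$, Lemma \ref{lem:interp} a.\ and \eqref{eq:star} give $B_i^{2Q}C=\R^S$ for every centre $i$.

Let $U\ne0$ satisfy $|\supp U|\le K\dim U$ for some $K>1$. Multiply $U$ successively by the $8Q$ spaces $B_i$. The support does not change, so at some step the current space $W$ satisfies $\dim WB_i\le K^{1/(8Q)}\dim W$. Apply Lemma \ref{lem:prune} to $W$ with $b=\partial_{B_i}/(K^{1/(8Q)}-1)$ and $\beta=0$. For the resulting subspace $W'\ne0$, using regularity $2Q$ times gives
\[
|\supp W'C|=\dim W'CB_i^{2Q}\le K^{1/4}\dim W'C.
\]
Thus passing from $U$ to $W'C$ replaces $K$ by $K^{1/4}$. It uses only $\bar E(N)$ and the edges between $J$ and the centres, each at most once.

By Lemma \ref{lem:interp} b., a block with $2Q$ nodes provides a starting space with $K=e^Q$. After $p=\lceil\log_4(2Q)\rceil$ steps, each with a new block, we have $K\le e^{1/2}<2$. Hence the edges associated with these $p+1$ blocks form a large set. We construct a second one from other blocks and the same centres. This requires $8Q+2(2Q+4Qp)\le m$ nodes in total, and Lemma \ref{lem:large} completes the proof. \qed

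\subsection{Proof of Theorem \ref{th:rank} a}\label{sec:linear}

Put
\[
k=4\cdot10^5\,Q,\qquad\varepsilon=10^{-4},\qquad\tau=10^{-8}/Q.
\]
We use two blocks $N_1$ and $N_2$ with $2Q$ nodes each, and a third block which is the disjoint union of sets $N$, $N'$ and $N''$ with $k$, $Q$ and $6Q$ nodes. We shall show that
\[
F=\bar E(N_1)\cup\bar E(N_2)\cup\bar E(N\cup N'\cup N'')
\]
is large. Since $2(k+11Q)\le m$, there are two disjoint sets of this form, and the theorem follows from Lemma \ref{lem:large}.

Let $H$ consist of the edges between $N'$ and $N\cup N''$ and the spokes of the third block. If $I\subseteq N$ has $Q-1$ nodes, then $\cA_IV_H=\R^S$. This is Lemma \ref{lem:interp} a.\ with the order $I$, $N'$, the rest of the block, all other nodes.

The edges of $E(N)$ will be used gradually, and $G\subseteq E(N)$ denotes the set of those not yet used. Let $u(G)=|E(N)\setminus G|$, and let $J_i$ be the set of neighbours of $i\in N$ in $G$. If $(1+\tau)^{u(G)}\le e^{14Q}$, then $u(G)\le15Q/\tau\le k^2/100$. A node with $|J_i|<k/2$ lies on at least $k/2$ used edges. Hence
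\begin{equation}\label{eq:budget}
(1+\tau)^{u(G)}\le e^{14Q}\quad\Longrightarrow\quad|J_i|\ge k/2\ \text{ for all but at most }k/25\text{ nodes }i\in N.
\end{equation}
For $J\subseteq N$ and $i\in N$ define the boundary functionals
\[
\ell_J=\frac1k\sum_{j\in J}\partial_{\cA_j},\qquad b_i=\frac1k\sum_{j\in J_i}\partial_{\{i,j\}},\qquad b_G=\frac1k\sum_{i\in N}b_i=\frac2{k^2}\sum_{e\in G}\partial_e.
\]
Lagrange interpolation gives $\cA_j\subseteq\cA_iV_{\{i,j\}}^{Q-1}$. So by \eqref{eq:power},
\begin{equation}\label{eq:link}
\ell_{J_i}(M)\le Q\,b_i(M)\qquad\text{for every $\cA_i$-module }M.
\end{equation}

\begin{lemma}\label{lem:main}
Let $0\le s\le Q-1$, and suppose that $s$ nodes of $N$ have constant state on $S$. Let $G\subseteq E(N)$ and $J\subseteq N$ with $|J|\ge k/2$. For $a=1,2$ let $U_a$ be $(\ell_J/\varepsilon,\beta_a)$-regular on $S$, where
\begin{equation}\label{eq:potential}
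\beta_1\beta_2\ge e^{-2Q}\,400^{-2s-1}\,(1+\tau)^{u(G)}.
\end{equation}
Then $U_1U_2V_GV_H=\R^S$.
\end{lemma}

\begin{proof}
We use downward induction on $s$. If $s=Q-1$, then $V_H=\R^S$, and the claim follows since $U_1U_2$ has support $S$. Let $s<Q-1$, and suppose that some $\xi\ne0$ is orthogonal to $U_1U_2V_GV_H$. The assumptions pass to subsets of $S$, so we may assume that $\xi$ has no zeros. We construct data which satisfy the assumptions with $s+1$ and for which this orthogonality still holds. This contradicts the induction hypothesis.

{\sl Step 1: using the edges that give growth.} Carry out the following first for $a=1$ and then for $a=2$. As long as there is an $e\in G$ with $\partial_eU_a>\tau\dim U_a$, replace $U_a$ by $U_aV_e$ and remove $e$ from $G$. Suppose that this happens $u_a$ times, and put $\beta_a'=(1+\tau)^{u_a}\beta_a/4$. By regularity and by the stopping rule, the new space satisfies
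\[
\ell_J(U_a)\le\varepsilon\dim U_a,\qquad b_G(U_a)\le\tau\dim U_a,\qquad4\beta_a'|S|\le\dim U_a.
\]
Apply Lemma \ref{lem:prune} with
\[
b=\frac{\ell_J}{4\varepsilon}+\frac{b_G}{4\tau}
\]
and $\beta_a'$, and replace $U_a$ by the resulting nonzero subspace. Then replace $S$ by its support, and restrict $\xi$ and both spaces. Orthogonality is preserved, because all products vanish outside the new set $S$. The other space keeps its regularity.

Removing edges from $G$ only decreases $b$. So at the end both $U_a$ are $(b,\beta_a')$-regular on $S$, with $b$ formed from the final set $G$. Moreover, since $400<e^6$,
\begin{equation}\label{eq:potential2}
1\ge\beta_1'\beta_2'\ge\tfrac1{16}\,e^{-2Q}\,400^{-2s-1}(1+\tau)^{u(G)}\ge e^{-14Q}(1+\tau)^{u(G)},
\end{equation}
so that \eqref{eq:budget} applies.

{\sl Step 2: choosing a node.} Take $P$, $W_a$ and $d_a$ from Lemma \ref{lem:balance}. Then $\xi|_P$ is orthogonal to $W_1W_2V_GV_H$. Regularity, applied to the sets $P_a$, gives
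\[
\ell_J(W_a)\le4\varepsilon d_a,\qquad b_G(W_a)\le4\tau d_a,\qquad\beta_a'|P|\le d_a.
\]
By Markov's inequality, each of the four inequalities
\begin{equation}\label{eq:goodnode}
\partial_{\cA_j}W_a\le40\,\varepsilon d_a,\qquad b_j(W_a)\le40\,\tau d_a,\qquad a=1,2,
\end{equation}
fails for at most $k/10$ nodes $j\in J$. We have $4k/10+k/25+Q<k/2$. So there is a node $j\in J$, other than the $s$ given nodes, which satisfies \eqref{eq:goodnode} and $|J_j|\ge k/2$.

{\sl Step 3: fixing its state.} Apply Lemma \ref{lem:absorb} to $W_1$, $W_2$, $j$ and $b_j$. Then $\xi|_P$ is orthogonal to $M_1M_2V_GV_H$. The space $W_a\cap M_a$ has codimension at most $120\,\varepsilon d_a=0.012\,d_a$ in $W_a$. By \eqref{eq:link},
\[
\ell_{J_j}(M_a)/\varepsilon\le160\,Q\tau d_a/\varepsilon=0.016\,d_a.
\]
Lemma \ref{lem:prune} therefore yields a subspace $U_a'\subseteq M_a$ of codimension at most $0.026\,d_a$ which is $(\ell_{J_j}/\varepsilon,\beta_a'/100)$-regular on its support. Now $W_a\cap U_a'$ has codimension at most $0.038\,d_a\le d_a/20$ in $W_a$. By Lemma \ref{lem:balance} c., the supports of $U_1'$ and $U_2'$ have a common point $z^*$. Put
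\[
S'=\{z\in\supp U_1'\cap\supp U_2':\ z_j=z_j^*\}.
\]
Since $M_1$ is an $\cA_j$-module,
\[
\mathbf 1_{S'}\,U_1'U_2'=\mathbf 1_{\{z_j=z_j^*\}}\,U_1'U_2'\subseteq M_1M_2.
\]
Hence $\xi|_{S'}\ne0$ is orthogonal to the restriction of $U_1'U_2'V_GV_H$ to $S'$. On $S'$ there are $s+1$ nodes of $N$ with constant state. By \eqref{eq:potential2} and $16\cdot100^2=400^2$, the numbers $\beta_a'/100$ satisfy \eqref{eq:potential} with $s+1$ in place of $s$. So $S'$, $G$, $J_j$ and the $U_a'|_{S'}$ are the required data.
\end{proof}

It remains to start this induction and to deduce that $F$ is large. Fix a nonempty set $S_0\subseteq[Q]^m$. Consider tuples $(S,G,U_1,U_2)$ with $\emptyset\ne S\subseteq S_0$, $G\subseteq E(N)$ and subspaces $U_a\subseteq\R^S$. For such a tuple put
\[
\beta_a=\min_{\emptyset\ne P\subseteq S}\frac{\dim U_a|_P}{|P|}.
\]
Call the tuple {\sl admissible} if $\beta_1\beta_2\ge e^{-2Q}(1+\tau)^{u(G)}$ and if $U_1U_2$, extended by zero to $S_0$, is contained in $V_{\bar E(N_1)}V_{\bar E(N_2)}V_{E(N)\setminus G}$. By Lemma \ref{lem:interp} b., the tuple with $S=S_0$, $G=E(N)$ and $U_a=V_{\bar E(N_a)}$ is admissible. The product $\beta_1\beta_2$ takes finitely many values, and we choose an admissible tuple which maximizes it. Since $\beta_1\beta_2\le1$, \eqref{eq:budget} applies.

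We claim that
\begin{equation}\label{eq:start}
\partial_eU_a\le\tau\beta_a|S|\qquad\text{for all }e\in G\text{ and }a=1,2.
\end{equation}
Otherwise $\dim U_aV_e>(1+\tau)\beta_a|S|$. Lemma \ref{lem:prune} then gives a nonzero subspace of $U_aV_e$ which is $(0,(1+\tau)\beta_a)$-regular on its support. Restricting to this support and removing $e$ from $G$ produces an admissible tuple with a larger product, a contradiction.

Put $Y=U_1U_2V_GV_H\subseteq\R^S$. We next show that
\begin{equation}\label{eq:onenode}
\dim Y\cA_i\ge0.8\,|S|\qquad\text{for every }i\in N\text{ with }|J_i|\ge k/2.
\end{equation}
Apply Lemma \ref{lem:prune} to $U_a$ with the functional $Qb_i/\varepsilon$ and the constant $\beta_a/20$. By \eqref{eq:start}, the resulting subspace $U_a'$ has codimension at most $(10^{-4}+1/20)\beta_a|S|\le\beta_a|S|/10$. It vanishes on $R=S\setminus\supp U_a'$, so
\[
\beta_a|R|\le\dim U_a|_R\le\beta_a|S|/10.
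\]
Thus $S_i=\supp U_1'\cap\supp U_2'$ has at least $0.8\,|S|$ points. By \eqref{eq:link}, the spaces $U_a'\cA_i$ are $(\ell_{J_i}/\varepsilon,\beta_a/20)$-regular on $S_i$. Lemma \ref{lem:main} with $s=0$ shows that $(Y\cA_i)|_{S_i}=\R^{S_i}$, which proves \eqref{eq:onenode}.

Finally we remove the factor $\cA_i$, and here we use that the edge distributions are distinct. For $e=\{i,j\}$, the function $f_e$ takes at most $Q^2$ values and determines $\{z_i,z_j\}$. So $V_e^{Q^2}$ contains $g(z_i)+g(z_j)$ for every function $g$ on $[Q]$. On a triangle containing $i$, the function $g(z_i)$ is a linear combination of the three functions of this form. With \eqref{eq:power}, it follows that for every subspace $Y'$,
\begin{equation}\label{eq:triangle}
\partial_{\cA_i}Y'\le Q^2\,(\partial_{e_1}Y'+\partial_{e_2}Y'+\partial_{e_3}Y'),
\end{equation}
where $e_1,e_2,e_3$ are the edges of the triangle.

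Choose $3Q$ nodes $i_x\in N$ which satisfy \eqref{eq:onenode}, and denote the nodes of $N''$ by $j_x$ and $j_x'$, where $x$ runs through the integers modulo $3Q$. The $9Q^2$ triangles $\{i_x,j_y,j'_{x+y}\}$ are edge-disjoint, and none of their edges has been used. Let $Y'\supseteq Y$ with $\dim Y'\le|S|/2$. By \eqref{eq:onenode} and \eqref{eq:triangle}, each of these triangles has an edge $e$ with $\partial_eY'\ge|S|/(10Q^2)$. Starting from $Y\ne0$ and multiplying by one such $V_e$ per triangle, we exceed dimension $|S|/2$ after at most $5Q^2$ triangles. The resulting space, extended by zero to $S_0$, is contained in $V_F$. Hence $F$ is large. \qed

\subsection{Proof of Theorem \ref{th:ident} and of Corollary \ref{cor:markov}}

We use the following case of the theorem of \citet{Kru}; see also \citet{Rho}. Suppose that
\[
\sum_{r=1}^Ra_r\otimes b_r\otimes c_r=\sum_{r=1}^R\tilde a_r\otimes\tilde b_r\otimes\tilde c_r,
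\]
where the $a_r$ are linearly independent, the $b_r$ are linearly independent, and any two of the $c_r$ are linearly independent. Then the summands on both sides agree up to a permutation.

\begin{proof}[{\sl Proof of Theorem \ref{th:ident}}]
The bound in Theorem \ref{th:rank} b.\ is less than $4Q\log_2Q+24Q$. So in both cases there is an $m$ as in Remark \ref{rem:small}. Fix $t$. Choose blocks $N_1$, $N_2$ and $N_3$ with $m$, $m$ and $2Q$ nodes, and put $F_a=\bar E(N_a)$.

For $a=1,2$ the measures $\mu_{F_a}(z)$, $z\in[Q]^n$, are linearly independent. Indeed, by linear independence on $N_a$, a linear relation splits into one relation between the distributions of the spokes for each configuration on $N_a$. These relations are trivial by Lemma \ref{lem:interp} a.

Next, for any set $N$ of more than $Q$ nodes,
\begin{equation}\label{eq:inject}
\mu_{E(N)}(w)=\mu_{E(N)}(z)\quad\Longrightarrow\quad w=z\text{ on }N.
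\end{equation}
This follows from the triangle property, since two nodes of $N$ have the same state under $z$. Together with the spokes it shows that the probability measures $\mu_{F_3}(z)$ are pairwise different, and hence pairwise linearly independent.

The joint distribution of the edge variables in $F_1$, $F_2$ and $F_3$ at time $t$ is
\[
\sum_{z\in[Q]^n}\mathbb P(\f Z^t=z)\ \mu_{F_1}(z)\otimes\mu_{F_2}(z)\otimes\mu_{F_3}(z),
\]
and all weights are positive. Apply Kruskal's theorem in the finite-dimensional spaces spanned by the measures of both parameters. It gives a bijection $\phi$ of $[Q]^n$ such that $w$ has the same probability under $\tilde\lambda$ as $\phi(w)$ has under $\lambda$, and $\tilde\mu_{F_a}(w)=\mu_{F_a}(\phi(w))$ for $a=1,2,3$. The argument remains valid if we add all remaining edges to $F_3$, and we do so. Then $\tilde\mu_{\{e\}}(w)=\mu_{\{e\}}(\phi(w))$ for every edge $e$.

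If $w$ and $w'$ differ only at node $i$, then $\phi(w)$ and $\phi(w')$ give the same distributions on all edges that avoid $i$. By \eqref{eq:inject} they agree outside $i$. Hence $\phi(w)_j$ depends only on $w_j$. Since $\phi$ is bijective, $\phi(w)_j=(\sigma_j^t)^{-1}(w_j)$ for permutations $\sigma_j^t$.

After relabeling the competing parameter at each time point, we may thus assume that $\tilde\mu=\mu$. The measures $\bigotimes_t\mu_{E([n])}^t(z^t)$, $z\in[Q]^{n\times T}$, are linearly independent, being tensor products of linearly independent families. Therefore $\tilde\lambda=\lambda$, which proves \eqref{eq:relabel}.

Suppose that both original parameters are edge-homogeneous, and that $\sigma_i^t(q)=\sigma_{i'}^t(q')$. Using a third node in \eqref{eq:relabel} gives $\mu_{ql}^t=\mu_{q'l}^t$, so $q=q'$ by \eqref{eq:sep}. Thus $\sigma_i^t=\sigma^t$ for all $i$. If the diagonal distributions do not depend on $t$, then $\sigma^t(q)=\sigma^{t'}(q')$ gives $\mu_{qq}=\mu_{q'q'}$, and again $q=q'$.
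\end{proof}

\begin{proof}[{\sl Proof of Corollary \ref{cor:markov}}]
By ergodicity $\f\pi$ is strictly positive, so Theorem \ref{th:ident} applies and gives permutations $\sigma^t$. In the submodel they agree by the last part of that theorem. If the entries of $\f\pi$ are pairwise different, they agree because $\tilde\pi_{\sigma^t(q)}=\pi_q$ for all $t$. Finally, $\rho_{ql}=\mathbb P(Z_1^1=q,Z_1^2=l)/\pi_q$ is determined by $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

a. Let $q\ne q'$. If $\mu_{qq}=\mu_{q'q'}$, the configurations $(q,\dots,q)$ and $(q',\dots,q')$ give the same conditional distribution. If $\mu_{ql}=\mu_{q'l}$, so do $(q,l,\dots,l)$ and $(q',l,\dots,l)$.

For binary edges, the conditional distributions of the $Q$ configurations $(q,1,\dots,1)$ differ only in the factor belonging to the $n-1$ edges at the first node. This factor is an exchangeable measure on $\{0,1\}^{n-1}$, and such measures span a space of dimension $n$. So there is a linear relation if $n<Q$.

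In all cases the coefficients $\xi$ of the relation sum to zero. Hence for all small $x$, the law $\lambda+x\xi$ gives the same distribution of the edges as $\lambda$.

b. Let all rows of $\f\rho$ equal a strictly positive vector $\f\pi$, so that the time points are independent. Let the edge probabilities be $a_qa_l$, where the $a_q\in(0,1)$ are such that the products $a_qa_l$, $q\le l$, are pairwise different. The probability that all edges of a graph with degrees $d_1,\dots,d_n$ are present at time $t$ equals $\prod_i\sum_q\pi_qa_q^{d_i}$. Since $d_i\le2Q-2$, the distribution of the edges depends only on the value of the map
\[
(\f\pi,\f a)\mapsto\Big(\sum_q\pi_qa_q^d\Big)_{d=0,\dots,2Q-2}
\]
from $\R^{2Q}$ to $\R^{2Q-1}$. Its derivative at our parameter is surjective, because no nonzero polynomial of degree at most $2Q-2$ has $Q$ double roots. By the implicit function theorem, the level set is a curve near $(\f\pi,\f a)$. Nearby points of this curve are valid parameters with distinct edge distributions, and only finitely many of them are relabelings of $(\f\pi,\f a)$. \qed

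\begin{thebibliography}{99}

\bibitem[Alexandrovich et~al.(2016)]{AHL}
Alexandrovich, G., H.~Holzmann and A.~Leister (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. {\em Biometrika} 103, 423--434.

\bibitem[Allman et~al.(2009)]{AMR09}
Allman, E.~S., C.~Matias and J.~A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. {\em Ann. Statist.} 37, 3099--3132.

\bibitem[Allman et~al.(2011)]{AMR11}
Allman, E.~S., C.~Matias and J.~A. Rhodes (2011). Parameter identifiability in a class of random graph mixture models. {\em J. Statist. Plann. Inference} 141, 1719--1736.

\bibitem[Beck and Lecouvey(2015)]{BL}
Beck, V. and C.~Lecouvey (2015). Additive combinatorics methods in associative algebras. arXiv:1504.02287.

\bibitem[Becker and Holzmann(2018)]{BH}
Becker, A.-K. and H.~Holzmann (2018). Nonparametric identification in the dynamic stochastic block model. arXiv:1811.00934.

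\bibitem[Celisse et~al.(2012)]{CDP}
Celisse, A., J.-J. Daudin and L.~Pierre (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. {\em Electron. J. Stat.} 6, 1847--1899.

\bibitem[Fujishige(2005)]{Fuj}
Fujishige, S. (2005). {\em Submodular Functions and Optimization}, 2nd ed. Elsevier.

\bibitem[Grzesik et~al.(2023)]{GKP}
Grzesik, A., D.~Kr\'al' and O.~Pikhurko (2023). Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.

\bibitem[Hatami and de~Quehen(2016)]{HQ}
Hatami, H. and V.~de~Quehen (2016). On the additive bases problem in finite fields. {\em Electron. J. Combin.} 23(3), P3.33.

\bibitem[Kruskal(1977)]{Kru}
Kruskal, J.~B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. {\em Linear Algebra Appl.} 18, 95--138.

\bibitem[Lecouvey(2014)]{Lec}
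Lecouvey, C. (2014). Pl\"unnecke and Kneser type theorems for dimension estimates. {\em Combinatorica} 34, 331--358.

\bibitem[Lee and Gu(2025)]{LG}
Lee, S. and Y.~Gu (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

\bibitem[Matias and Miele(2017)]{MM}
Matias, C. and V.~Miele (2017). Statistical clustering of temporal networks through a dynamic stochastic block model. {\em J. R. Stat. Soc. Ser. B} 79, 1119--1141.

\bibitem[Petridis(2012)]{Pet}
Petridis, G. (2012). New proofs of Pl\"unnecke-type estimates for product sets in groups. {\em Combinatorica} 32, 721--733.

\bibitem[Rhodes(2010)]{Rho}
Rhodes, J.~A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. {\em Linear Algebra Appl.} 432, 1818--1824.

\end{thebibliography}

\end{document}
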